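# Row Samples and Inverses along Leverage Stable Weights, without Hidden Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse maintenance of [Lee–Sidford FOCS'15] keeps a row sample of an $n\times d$ matrix along leverage stable weights, and adds noise to its answers so that the caller cannot learn the sample. We ask whether this secrecy is needed, and let the weights be chosen by an adversary who sees the whole state and all past coins.

A nonnegatively weighted spectral approximation with $\widetilde O(d)$ rows can still be maintained, in expected polynomial time per round, with $\widetilde O(\min\{r^2,rd^{1/2}\})$ changes in the first $r$ rounds. Up to logarithms this is optimal, even for oblivious weights. The sample must retain rows whose weights have collapsed: if its weights may exceed the true ones by only a polynomial factor, then $\widetilde\Omega(d)$ changes per round can be forced.

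A separate algorithm, which keeps no sample, maintains a constant factor approximate inverse in amortized $\widetilde O((\mathrm{nnz}(A)+d^2)B)$ bit operations per round, on $B$-bit inputs of condition number $2^{O(B)}$. It needs only that the Gram matrix moves slowly. Both upper bounds hold with high probability over polynomially many rounds.

## 1 Introduction

Let $1\le d\le n$ with $n\ge2$, and let $A\in\mathbb R^{n\times d}$ have full column rank and nonzero rows $a_1^\top,\dots,a_n^\top$. For a weight vector $w$, consider the Gram matrix and the leverage scores
$$M(w)=\sum_i w_ia_ia_i^\top,\qquad \sigma_i(w)=w_i\,a_i^\top M(w)^{-1}a_i .$$
Positive weights $w^{(0)},w^{(1)},\dots$ arrive one per round, and we write $M_k=M(w^{(k)})$ and $\sigma^{(k)}=\sigma(w^{(k)})$. For a constant $p\ge1$, the sequence is *$p$-stable* if every increment $u=\log w^{(k)}-\log w^{(k-1)}$ satisfies
$$\|u\|_\infty\le0.1,\qquad \sum_i\sigma^{(k)}_i|u_i|^p\le0.1^p .$$
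The case $p=2$ is the $\sigma$ stability of [LS15, Definition 4] and the leverage stability of its fixed point analysis [BC, Definition 3.2], without their bounds on magnitudes. All $n$ weights may change in a single round.

Those papers maintain a sample of $\widetilde O(d)$ rows that changes in $\widetilde O(r^2)$ places over $r$ rounds, and they update an inverse accordingly. Their analysis requires the weights to be independent of the sample, which they enforce by adding Gaussian noise to every solve. We ask what remains possible when nothing is hidden.

Call an algorithm *public* if its guarantees hold when $w^{(k+1)}$ is chosen by an unbounded adversary who knows its state and all coins flipped through round $k$. This is the white-box model of [ABJ+22]. An *$\epsilon$-sample* for round $k$ is a vector $s^{(k)}\ge0$ with $e^{-\epsilon}M_k\preceq M(s^{(k)})\preceq e^\epsilon M_k$. The *recourse* over $r$ rounds is $\sum_{k=1}^r\|s^{(k)}-s^{(k-1)}\|_0$. The notation $\widetilde O$ hides polynomials in $\log n$, and also in $1/\epsilon$ and $\log B$ where these occur. Constants and degrees may depend on $p$.

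**Theorem 1.** Fix $p\ge1$ and let $0<\epsilon\le1$. There is a public algorithm that, along any $p$-stable sequence, holds in every round an $\epsilon$-sample with $\widetilde O(d)$ nonzero entries. For each $r\ge1$, with probability at least $1-(r+1)n^{-9}$, its recourse over the first $r$ rounds is
$$\widetilde O\big(\min\{r^p,\ r\,d^{1-1/p}\}\big).$$
On rational inputs a round takes expected polynomial time. If running time is disregarded, a deterministic online rule achieves the same size and recourse.

For $p=2$ this matches the hidden sample of [LS15]. For $p=1$, rows of total leverage one may be rescaled by a constant factor in each round, however many they are, at polylogarithmic amortized recourse. The exponent $9$ can be replaced by any constant, here and below.

The next theorem shows that the bound is tight, and identifies a property that does require secrecy.

**Theorem 2.** Let $p\ge1$ and $0<\epsilon\le1$.

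1. For $A=I_d$ and $r\ge30$, there is a fixed $p$-stable sequence on which any $\epsilon$-samples have recourse $\Omega(\min\{r^p,rd^{1-1/p}\})$ over $r$ rounds.
2. Let $m\ge d$ and $\Lambda\ge2$. There is a matrix with $4md$ rows for which the following holds. If the $\epsilon$-samples have at most $m$ nonzero entries and satisfy $s^{(k)}\le\Lambda w^{(k)}$, then a $p$-stable adversary who sees them can force $d$ changes every $O(\log\Lambda)$ rounds.

A hidden leverage score sample satisfies $s\le n^{O(1)}w$ with high probability over polynomially many rounds. By item 2, a public sample with low recourse cannot.

The running time of inverse maintenance needs no secrecy either. Let $\omega\ge2$ be any exponent such that $c\times c$ matrices of $L$-bit integers can be multiplied in $\widetilde O(c^\omega L)$ bit operations. Let $\mathrm{dist}_p(M,M')$ be the $\ell_p$ norm of the logarithms of the eigenvalues of $M^{-1}M'$.

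**Theorem 3.** Fix $p\ge2$ with $p(\omega-2)\le1$. Suppose that $A$ and the weights are given in fixed point with $B\ge\log_2n$ bits, and that in every round
$$2^{-B}I\preceq M_k\preceq2^BI,\qquad \mathrm{dist}_p(M_{k-1},M_k)\le0.2 .$$
There is a public algorithm that, with probability at least $1-(r+1)n^{-9}$, holds in each round $k\le r$ an explicit matrix $H_k$ with $0.9M_k^{-1}\preceq H_k\preceq1.1M_k^{-1}$, at total bit complexity
$$\widetilde O\big(\big(d^\omega+(r+1)(\mathrm{nnz}(A)+d^2)\big)B\big).$$

The distance condition follows from $p$-stability (Lemma 3.1). It is strictly weaker, since it lets weight jump between equal rows. The value $\omega=2.372$ [ADV+25] allows $p\le2.68$, and the bound $9/4$ announced in [Ope26] would allow every $p<4$. An update costs one factor of $B$ less than in [BC, Theorem 2]. Systems in $M_k$ are then solved by Richardson iteration as in that paper, with no noise added. We do not treat its variant in which the weights are stable only up to a constant relative error.

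**Why Theorem 1 does not follow from LS15.** The lazy rule, in the form of [BC], flips a new coin for a row once its weight or leverage score has moved by a factor of two. Take $d=1$ and $n$ equal rows, and lower the weights of the sampled rows for seven rounds. These rows get new coins and are dropped with high probability. No other row is reconsidered, so the sample becomes empty.

Our algorithm does not drop a row because its weight moved. It waits until the approximation fails in some direction $v$, and then removes all rows that correlate strongly with $v$. Up to a thin boundary, a sequence of such removals has a description whose length is nearly linear in the leverage removed and the leverage moved. A union bound over descriptions shows that one random sample withstands all futures at once.

**Other sparsifiers for adaptive inputs.** The graph sparsifiers of [BBG+22, ASR26] pay per edge update, whereas one round here may update every row. Online leverage score sampling is robust to adaptive insertions [GKP+26a]. The partially dynamic sparsifier of [GKP+26b] keeps an old sample while little leverage mass has changed, as we do, and then resamples it. The method of [LPT+25] maintains leverage score overestimates and draws fresh samples from them. For a public sample along leverage stable weights, we know of no earlier bound below the $\widetilde O(d)$ changes per round of sampling afresh.

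**Origins of the ingredients.** The removal procedure is modeled on expander pruning [SW19], and its outputs are organized by the logarithmic method [BS80]. Our counting lemma plays the role of Karger's cut counting bound [Kar93] and its extensions to codes and quotients [KPS24, Qua24]. Its proof uses the hidden sample of [LS15] as a code. Vectors are compressed by the perceptron argument [Nov62], and union bounds over short transcripts are standard in robust streaming [BJWY20]. Theorem 3 combines a block quasi-Newton update [GR17] with the randomized power scheme [HMT11]. Low rank corrections of a slowly moving matrix also appear in [JKL+20, Vla23].

**Difficulties in getting both guarantees at once.** The algorithm of Theorem 1 removes one direction at a time, and each removal may expose another. We have not brought its time per round down to that of Theorem 3, whose matrix $H_k$ is not the inverse of a row sample. We also do not know how to certify efficiently that a sample withstands all futures. This is why the deterministic rule has no time bound.

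**Organization.** Section 2 (Prelims) collects the imported results and bounds the refreshed mass. Section 3 (Dynamic Inverse without a Sample) proves Theorem 3 and is not used afterwards. Section 4 (Counting Gram Sequences) bounds the number of futures. Section 5 (Effect of Pruning One Sample) is the core of Theorem 1. Section 6 (Lower Bounds and Overall Guarantees) proves Theorems 2 and 1.

## 2 Prelims

Logarithms are natural. We write $X\approx_\eta Y$ for $e^{-\eta}Y\preceq X\preceq e^\eta Y$, and use the same symbol coordinatewise for vectors. For a vector $x$ and a set $U$ of rows, $x(U)=\sum_{i\in U}x_i$. Leverage scores lie in $(0,1]$ and sum to $d$, and $w\approx_\eta w'$ implies $\sigma(w)\approx_{2\eta}\sigma(w')$.

### 2.1 Sampling, sketching and inversion

The first imported result is leverage score sampling [SS11, Tro12].

**Imported result 2.1.** There is a constant $c_s$ with the following property. Let $0<\eta\le1/2$, and keep each row independently with probability $\pi_i\ge\min\{1,c_s\eta^{-2}\sigma_i(w)\log n\}$. Put $s_i=w_i/\pi_i$ on the kept rows and $s_i=0$ elsewhere. Then $(1-\eta)M(w)\preceq M(s)\preceq(1+\eta)M(w)$ with probability at least $1-n^{-10}$.

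The other three are needed only in Section 3. They come from [NN13, Coh16], [Ver12, Theorem 5.39] and [GPV23, Theorem 3.2], respectively.

**Imported result 2.2.** For $0<\eta\le1/2$ there is a random $m\times n$ matrix $\Pi$, with $m=O(\eta^{-2}d\log n)$ and with $z=O(\eta^{-1}\log n)$ nonzero entries $\pm z^{-1/2}$ per column, that can be drawn in time nearly linear in $nz$. For each fixed $X\in\mathbb R^{n\times d}$, it satisfies $X^\top\Pi^\top\Pi X\approx_\eta X^\top X$ with probability at least $1-n^{-10}$.

**Imported result 2.3.** There is a constant $C_0$ such that the following holds for every $h$-dimensional subspace of $\mathbb R^m$ and every $c\ge C_0(h+\log n)$. With probability at least $1-n^{-10}$, a uniform $\Xi\in\{\pm1\}^{m\times c}$ satisfies $\|\Xi^\top x\|\ge\|x\|$ on that subspace.

**Imported result 2.4.** A $c\times c$ matrix $X$ with $L$-bit entries and $c,\|X\|,\|X^{-1}\|\le2^L$ can be inverted to error $2^{-L}$ in $\widetilde O(c^\omega L)$ bit operations.

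### 2.2 Refreshed mass

Fix $0<\eta\le0.1$. Round $0$ is an *$\eta$-refresh* of every row. The next $\eta$-refresh of row $i$ is the first round at which $w_i$ or $\sigma_i$ differs by a factor of more than $1+\eta$ from its value at the previous one. For $p=2$ the following is [BC, Corollary 3.4] up to constants, and the proof is the same.

**Lemma 2.1.** Let $w^{(0)},\dots,w^{(r)}$ be $p$-stable. The sum of $\sigma_i^{(t)}$, over all rows $i$ and all consecutive $\eta$-refreshes $t<t'\le r$ of $i$, is at most $(r/\eta)^p$. Each such pair has $\sigma_i^{(t')}\le2\sigma_i^{(t)}$.

*Proof.* Interpolate $\log w$ linearly between rounds, let $u(\tau)$ be its derivative, and let $P(\tau)$ be the projection onto the column space of $\mathrm{diag}(w(\tau))^{1/2}A$. Differentiating the definition of $\sigma_i$ gives
$$\frac{d}{d\tau}\log\sigma_i=u_i-\frac1{\sigma_i}\sum_jP_{ij}^2u_j .$$
Since $P$ is symmetric and $\sum_jP_{ij}^2=\sigma_i$, Jensen's inequality shows that the last term has $L^p(\sigma)$ norm at most that of $u$. Hence $f_i=|u_i|+|\frac d{d\tau}\log\sigma_i|$ satisfies $\sum_i\sigma_i(\tau)f_i(\tau)^p\le e^{0.2}\,0.3^p$.

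Between consecutive refreshes $t<t'$, the score $\sigma_i(\tau)$ stays within a factor $1.1e^{0.2}<2$ of $\sigma_i^{(t)}$. Also $\int_t^{t'}f_i\ge\log(1+\eta)\ge0.95\eta$. By Hölder's inequality,
$$\sigma_i^{(t)}(0.95\eta)^p\le1.1e^{0.2}\,r^{p-1}\int_t^{t'}\sigma_i(\tau)f_i(\tau)^p\,d\tau .$$
The intervals of one row do not overlap. Summing gives the bound $1.1e^{0.4}(0.3/0.95)^p(r/\eta)^p\le(r/\eta)^p$. ∎

## 3 Dynamic Inverse without a Sample

| Symbol | Meaning |
|---|---|
| $\beta$ | a sufficiently large integer constant |
| $\eta$ | $1/(100\beta\lceil\log_2n\rceil)$ |
| $c_j$ | $\lceil\eta^{-p}\beta^{pj+1}\rceil$, the width of a correction at level $j$ |
| $J$ | the least $j\ge0$ with $c_j\ge d$, so $J\le\lceil\log_2n\rceil$ |
| $m$ | number of rows in Imported result 2.2 at accuracy $\eta/2$ |
| $\Gamma,\ q$ | $3+3\sqrt{md}$ and $\lceil\eta^{-1}\log\Gamma\rceil$ |
| $\mathrm{err}(H,M)$ | operator norm of $I-M^{1/2}HM^{1/2}$ |

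*Figure 1: Variables local to Section 3.*

Each random choice in this section is used only in the round in which it is made, so revealing it afterwards does no harm. We first record two properties of the distance.

**Lemma 3.1.** The function $\mathrm{dist}_p$ obeys the triangle inequality, and a $p$-stable sequence has $\mathrm{dist}_p(M_{k-1},M_k)\le0.2$.

*Proof.* The eigenvalues of $M^{-1}M'$ are the squared singular values of $M'^{1/2}M^{-1/2}$. By Horn's inequalities, the sorted logarithms of the singular values of a product are majorized by the sum of those of its factors. Taking $\ell_p$ norms gives the first claim.

For the second, put $y_i=(w_i^{(k)})^{1/2}M_k^{-1/2}a_i$. Then $\sum_iy_iy_i^\top=I$ and $M_k^{-1/2}M_{k-1}M_k^{-1/2}=\sum_ie^{-u_i}y_iy_i^\top$. For a unit eigenvector $x$ of the latter with eigenvalue $\lambda$, Jensen's inequality gives $|\lambda-1|^p\le\sum_i(y_i^\top x)^2|e^{-u_i}-1|^p$. Sum this over an eigenbasis, and use $|e^{-u_i}-1|\le e^{0.1}|u_i|$ and $|\log\lambda|\le e^{0.1}|\lambda-1|$. The distance is at most $0.1e^{0.2}$. ∎

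The *level* of round $k$ is the largest $j\le J$ such that $\beta^j$ divides $k$.

> **Update**, in a round $k$ of level $j$:
>
> 1. Compute $F=\Pi\,\mathrm{diag}(w^{(k)})^{1/2}A$ to $O(B)$ bits with a new $\Pi$, so that $N:=F^\top F\approx_\eta M_k$.
> 2. If $j=J$, let $H'=N^{-1}$. Otherwise let $H=H_{k-1}$, draw $\Xi\in\{\pm1\}^{m\times c_j}$, and let
> $$V=\eta^{-q}(I-HN)^qHF^\top\Xi,\qquad G=V(I+V^\top NV)^{-1}V^\top,$$
> $$H'=2G-GNG+(I-GN)H(I-NG).$$
> 3. Store a symmetric $H_k$ with $O(B)$-bit entries and $\|H_k-H'\|\le\eta2^{-B}/(2d)$.

*Figure 2: One round. Below level $J$, the matrix $N$ is applied through $F$ and never formed.*

A correction removes a small number of outlying eigenvalues.

**Lemma 3.2.** Let $j<J$ and $T=I-N^{1/2}HN^{1/2}$. Suppose that $\|T\|\le1/2$, and that at most $h$ eigenvalues of $T$ lie outside $[-t,t]$, where $\eta\le t\le1/2$ and $c_j\ge C_0(h+\log n)$. Then $H'-H$ has rank at most $2c_j$, and $\mathrm{err}(H',N)\le t+\eta$ with probability at least $1-n^{-10}$.

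*Proof.* Put $\bar V=N^{1/2}V$ and $Y=(I+\bar V\bar V^\top)^{-1}=I-N^{1/2}GN^{1/2}$. The update then reads
$$I-N^{1/2}H'N^{1/2}=YTY .$$
The rank bound follows from $T-YTY=(I-Y)T+YT(I-Y)$.

We have $\bar V=(T/\eta)^q\Omega$ with $\Omega=(I-T)N^{-1/2}F^\top\Xi$. The rows of $N^{-1/2}F^\top$ are orthonormal, so $\|\Omega\|\le1.5\sqrt{md}$. Let $E$ be the span of the outlying eigenvectors. By Imported result 2.3, with the stated probability $\|\Omega^\top x\|\ge\|x\|/2$ for all $x\in E$.

Take a unit vector $x$ and put $y=Yx$, so that $\|y\|\le1$ and $\|\bar V^\top y\|\le1$. Write $(T/\eta)^qy=y_1+y_2$ with $y_1\in E$ and $y_2\perp E$. Then $\|y_2\|\le(t/\eta)^q$, and
$$\tfrac12\|y_1\|\le\|\Omega^\top y_1\|\le1+\|\Omega\|(t/\eta)^q .$$
Hence $\|T^qy\|\le\Gamma t^q$. By Hölder's inequality, $\|Ty\|\le\|T^qy\|^{1/q}\le e^\eta t\le t+\eta$. Since $\|Y\|\le1$, this bounds $\|YTY\|$. ∎

*Proof of Theorem 3.* Replacing $M$ by $M'\approx_xM$, with $x\le1/4$, increases an error $\mathrm{err}(H,M)\le1/2$ by at most $2x$. Let $\mathrm{dig}(k)$ be the sum of the last $J$ digits of $k$ in base $\beta$. We show by induction that
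$$\mathrm{err}(H_k,M_k)\le(3+9\,\mathrm{dig}(k))\,\eta\le0.09 .$$
This is immediate at level $J$. Suppose that $k$ has level $j<J$. Put $k'=k-\beta^j$, so that $\mathrm{dig}(k')=\mathrm{dig}(k)-1$, and put $t=\mathrm{err}(H_{k'},M_{k'})+5\eta$.

*Few outliers.* By Lemma 3.1, $\mathrm{dist}_p(M_{k'},M_k)\le\beta^j$. So the quadratic forms $M_{k'}^{-1}$ and $M_k^{-1}$ agree within $e^{\pm\eta}$ on a subspace of codimension at most $(\beta^j/\eta)^p\le c_j/\beta$.

Next, $H_{k-1}-H_{k'}$ is the sum of fewer than $\beta^j<d$ rounding errors and a matrix of rank at most
$$\sum_{i<j}\beta^{j-i}\cdot2c_i\le\frac{4c_j}{\beta-1},$$
where we used $p\ge2$. Intersect the kernel of that matrix with the subspace above. For nonzero $x$ in the intersection, $x^\top H_{k-1}x/x^\top N^{-1}x$ lies in $[1-t,1+t]$. Here the two changes of denominator contribute $4\eta$ and the rounding errors contribute $\eta$. By the Courant–Fischer theorem, at most $10c_j/(\beta-1)$ eigenvalues of $T$ lie outside $[-t,t]$.

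*The correction.* The inductive bound for round $k-1$ gives $\|T\|\le1.1e^{0.2+\eta}-1\le1/2$. Since $c_j\ge\beta\log n$, Lemma 3.2 applies once $\beta$ is large. Returning from $N$ to $M_k$ and rounding gives $\mathrm{err}(H_k,M_k)\le t+4\eta$, which completes the induction. Conditioned on any successful past, a round fails with probability at most $2n^{-10}\le n^{-9}$.

*Cost.* Step 1 takes $\widetilde O((\mathrm{nnz}(A)+d^2)B)$ bit operations. The matrices $V$ and $I+V^\top NV$ are computed exactly, with $O(qB)=\widetilde O(B)$ bits. The latter has eigenvalues in $[1,2^{O(qB)}]$, so Imported result 2.4 with $L=O(qB)$ gives the accuracy needed in step 3.

Each of the $O(q)$ products can be arranged to have one dimension equal to $c_j$. Step 2 therefore costs
$$\widetilde O(d^2c_j^{\omega-2}B)\le\widetilde O(d^2\beta^jB),$$
because $p(\omega-2)\le1$. The same bound holds at level $J$, since $d\le c_J$. Level $j$ occurs at most $r/\beta^j$ times in rounds $1,\dots,r$, and step 2 of round $0$ costs $\widetilde O(d^\omega B)$. ∎

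## 4 Counting Gram Sequences

In $r$ rounds the adversary chooses $nr$ real numbers. Up to a constant factor, however, the resulting Gram matrices carry only $\widetilde O(r^p)$ bits of information.

**Lemma 4.1.** Fix $A$, $w^{(0)}$ and $1\le r\le2n$. There is a family $\mathcal N_r$ of sequences $(\hat M_0,\dots,\hat M_r)$ with $\log|\mathcal N_r|=O(r^p\log^2n)$ and the following property. For every $p$-stable sequence $w^{(0)},\dots,w^{(r)}$, some member satisfies
$$\tfrac12M_k\preceq\hat M_k\preceq2M_k\qquad\text{for all }k\le r. \tag{1}$$

*Proof.* Call two stable sequences starting at $w^{(0)}$ *far* if their Gram matrices violate (1) in some round. It suffices to bound the size of any finite family of pairwise far sequences, since a maximal such family then yields $\mathcal N_r$.

Fix one sequence, and define random vectors $x^{(0)},\dots,x^{(r)}$ as follows. At each $0.1$-refresh $t$ of row $i$, flip a coin with success probability
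$$\pi_i^{(t)}=\min\{1,\ 110\,c_s\,\sigma_i^{(t)}\log n\}.$$
On failure, set $x_i=0$. On success, set $x_i$ to $w_i^{(t)}/\pi_i^{(t)}$, rounded on a logarithmic scale to the nearest number $e^{l/10}w_i^{(0)}/\pi_i^{(0)}$ with $l\in\mathbb Z$. Stability gives $|l|\le3r$. Between refreshes, $x_i$ stays the same.

In any round, $w_i$ and $\sigma_i$ are within a factor $1.1$ of their values at the last refresh. By Imported result 2.1 with $\eta=0.1$, we get $M(x^{(k)})\approx_{0.3}M_k$ for all $k\le r$ with probability at least $3/4$.

A refresh changes $x_i$ only if the old or the new coin succeeded. By Lemma 2.1 and Markov's inequality, there is a bound $\ell=O(r^p\log n)$, independent of the sequence, such that at most $\ell$ changes occur with probability at least $3/4$.

Thus, with probability at least $1/2$ over $x^{(0)}$, some list of at most $\ell$ changes to $x^{(0)}$ follows the sequence within $\approx_{0.3}$. The distribution of $x^{(0)}$ is the same for all sequences, so one value of $x^{(0)}$ serves half of the family.

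Two far sequences cannot share a list, because $e^{0.6}<2$. A change consists of a round, a row and one of $6r+2$ values. The family therefore has at most $2(rn(6r+2)+1)^\ell$ members. ∎

## 5 Effect of Pruning One Sample

A *batch* is one sample, drawn in some round for a set $R$ of rows. In this section rounds are counted from that round, and $\sigma=\sigma^{(0)}$.

| Symbol | Meaning |
|---|---|
| $\eta$ | accuracy of the batch, $0<\eta\le0.1$ |
| $\delta,\ \gamma$ | $\eta/200$ and $\eta/(20\lceil\log(16n/\eta)\rceil)$ |
| $K$ | $\lceil C\gamma^{-2}\delta^{-2}\log n\rceil$ for a large constant $C$ |
| $b_i$ | $a_i/(a_i^\top M_0^{-1}a_i)^{1/2}$, so that $\sigma_ib_ib_i^\top=w_i^{(0)}a_ia_i^\top$ |
| $\xi_i$ | sampled coefficient of $b_ib_i^\top$ |
| $S,\ D$ | the rows of $R$ not yet removed, and the *stale* rows of $R$ |
| $\nu_i$ | $\sigma_i$ if $i\notin D$, and $0$ if $i\in D$ |

*Figure 3: Variables local to Section 5.*

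### 5.1 The batch

The batch *owns* the rows of $S\setminus D$, and contributes $\sum_{i\in S}\xi_ib_ib_i^\top$ to the output. A stale row may therefore remain in the output as a representative of other rows. After each round the batch satisfies
$$-\eta M_k\preceq\sum_{i\in S}(\xi_i-\nu_i)\,b_ib_i^\top\preceq\eta M_k. \tag{2}$$

> **Birth**$(R)$. Set $S=R$ and $D=\emptyset$. Keep each $i\in R$ independently with probability $\pi_i=\min\{1,K\sigma_i\}$. Set $\xi_i=\sigma_i/\pi_i$ if $i$ is kept, and $\xi_i=0$ otherwise. Redraw until (2) holds and at most $4K\sigma(R)$ rows are kept.
>
> **Prune**, in round $k\ge1$:
>
> 1. Add to $D$ each $i\in R$ whose weight or leverage score differs from its value in round $0$ by a factor of more than $1+\eta$.
> 2. Remove from $S$ each $i$ with $b_i^\top M_k^{-1}b_i>8$.
> 3. While (2) fails, take a violating vector $v$ with $v^\top M_kv=1$, and define
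> $$S_\theta=\{i\in S:(b_i^\top v)^2\ge\theta\},\qquad\partial_\theta=S_{(1-\delta)^2\theta}\setminus S_{(1+\delta)^2\theta}.$$
> Remove $S_\theta$ from $S$, for some $\theta>0$ satisfying
> $$|(\xi-\nu)(S_\theta)|\ \ge\ \gamma\Big((\xi+\nu)(S_\theta)+\frac1\theta\Big)+3(\xi+\nu)(\partial_\theta). \tag{3}$$

*Figure 4: The operations of a batch. One iteration of step 3 is a cut, and $\partial_\theta$ is its boundary.*

A draw in Birth is accepted with probability at least $1/2$. Indeed, (2) follows from Imported result 2.1 when the rows outside $R$ are kept with probability one, and the size bound follows from Markov's inequality. Every kept row has $1/K\le\xi_i\le1$.

The guarantee of this section holds for all continuations simultaneously.

**Lemma 5.1.** There is $L=O(\gamma^{-1}\eta^{-p})$ such that, with probability at least $1-n^{-9}$ over Birth, the following holds. For every $1\le r\le2n$ and every $p$-stable continuation $w^{(1)},\dots,w^{(r)}$, the set $Q=R\setminus S$ after round $r$ satisfies
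$$\sigma(Q\cup D)+\xi(Q)\le Lr^p .$$

### 5.2 Finding a cut

We first check that step 3 can always be carried out.

**Lemma 5.2.** In step 3, some $\theta$ satisfies (3), and one can be found among $3n$ explicit candidates. Every such $\theta$ has $S_\theta\ne\emptyset$ and $\theta\le8$.

*Proof.* Put $g_i=(b_i^\top v)^2$. Step 2 and the Cauchy–Schwarz inequality give $g_i\le8$ on $S$. Let
$$\Delta=\Big|\sum_{i\in S}(\xi_i-\nu_i)g_i\Big|=\Big|\int_0^8(\xi-\nu)(S_\theta)\,d\theta\Big|>\eta .$$
The integrand has absolute value at most $n$. So the integral of the left side of (3) over $[\eta/(2n),8]$ exceeds $\Delta/2$.

Rows that are not stale have $w_i^{(0)}\le1.1w_i^{(k)}$, so $\sum_{S}\nu_ig_i\le1.1$. Therefore $\sum_S(\xi_i+\nu_i)g_i\le\Delta+2.2\le3\Delta/\eta$. Over the same interval, the three terms on the right of (3) integrate to at most
$$\frac{3\gamma\Delta}{\eta},\qquad\gamma\log\frac{16n}\eta,\qquad3\big((1-\delta)^{-2}-(1+\delta)^{-2}\big)\frac{3\Delta}\eta\le\frac{45\delta\Delta}\eta .$$
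These are at most $0.15\Delta$, $0.05\Delta$ and $0.225\Delta$. Their sum is below $\Delta/2$, so (3) holds for some $\theta$.

The right side of (3) is positive, which forces $S_\theta\neq\emptyset$ and hence $\theta\le8$. The sets $S_\theta$ and $\partial_\theta$ are left continuous in $\theta$, and change only at the points $g_i$ and $g_i/(1\pm\delta)^2$. Increasing $\theta$ to the nearest such point therefore preserves (3). ∎

### 5.3 Descriptions

A *description* consists of an integer $1\le r\le2n$, a member $(\hat M_k)$ of $\mathcal N_r$, and a finite list of entries. Each entry consists of a round $k\le r$, a sign, and a finite list of signed row indices. It defines the vector
$$\hat z=\frac\delta4\,\hat M_k^{-1}\sum\pm b_i,$$
where the sum runs over its signed indices. The description also defines the set
$$Z=\{i\in R:\ b_i^\top\hat M_k^{-1}b_i>4\text{ for some }k\le r\}$$
and a *pattern* $\hat\chi\in\{-1,0,1\}^R$. For $i\in Z$ we put $\hat\chi_i=1$. For any other row, $\hat\chi_i$ is the sign of the first entry with $|b_i^\top\hat z|\ge1$, or $0$ if there is none.

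None of these objects depends on the coins. By Lemma 4.1, descriptions have a prefix-free binary encoding of length
$$\ell=O\big(r^p\log^2n+(\text{number of entries and indices})\cdot\log n\big).$$

The sample correlates with a pattern only as far as its length allows.

**Lemma 5.3.** Let $\lambda=\gamma/4$. With probability at least $1-n^{-9}$ over Birth, every description satisfies
$$\sum_{i\in R}\hat\chi_i(\xi_i-\sigma_i)\le\lambda\,\sigma(\mathrm{supp}\,\hat\chi)+\frac{\ell+10\log n}{\lambda K}. \tag{4}$$

*Proof.* Consider a single draw. If $\pi_i=1$, then $\xi_i=\sigma_i$. Otherwise $K\xi_i$ is a Bernoulli variable with mean $K\sigma_i$, and
$$\mathbb E\,e^{\pm\lambda K(\xi_i-\sigma_i)}\le\exp\big(K\sigma_i(e^{\pm\lambda}-1\mp\lambda)\big)\le e^{\lambda^2K\sigma_i}.$$
By independence and Markov's inequality, a fixed description violates (4) with probability at most $e^{-\ell}n^{-10}$. By Kraft's inequality, these probabilities sum to at most $n^{-10}$. Conditioning on acceptance at most doubles this. ∎

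### 5.4 The removed mass

*Proof of Lemma 5.1.* Assume the event of Lemma 5.3, and fix $r$ and a continuation. Let $D$ be the stale set after round $r$. Each of its rows has an $\eta$-refresh after round $0$, so Lemma 2.1 gives
$$\sigma(D)\le(r/\eta)^p. \tag{5}$$

Number the cuts $t=1,2,\dots$ in order. Let cut $t$ occur in round $k_t$, with vector $v_t$, threshold $\theta_t$, removed set $P_t$ and boundary $\partial^t$. Let $\nu^t$ be the value of $\nu$ at that time. Put
$$X=\sum_t\Big((\xi+\nu^t)(P_t)+\frac1{\theta_t}\Big),\qquad Y=\sum_t(\xi+\nu^t)(\partial^t).$$
The sets $P_t$ are disjoint. Let $\chi_i$ be the sign of $(\xi-\nu^t)(P_t)$ for $i\in P_t$, and let $\chi_i=0$ on all other rows. Since $\nu^t$ and $\sigma$ differ only on $D$, summing (3) gives
$$\sum_i\chi_i(\xi_i-\sigma_i)\ge\gamma X+3Y-\sigma(D). \tag{6}$$
We now build a short description whose pattern is close to $\chi$.

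*The matrices.* Choose $(\hat M_k)\in\mathcal N_r$ satisfying (1). Every row removed in step 2 then lies in $Z$. Moreover, a row of $Z$ satisfies, for some $k\le r$,
$$2<b_i^\top M_k^{-1}b_i=\frac{\sigma_i^{(k)}}{\sigma_i^{(0)}}\cdot\frac{w_i^{(0)}}{w_i^{(k)}} .$$
As $(1+\eta)^2<2$, this shows that $Z\subseteq D$.

*The vectors.* For cut $t$, put $z_t=v_t/\theta_t^{1/2}$ and $\hat M=\hat M_{k_t}$, so that $\|z_t\|_{\hat M}^2\le2/\theta_t$. Start from $\hat z_t=0$. While some $i\in R\setminus Z$ has $|b_i^\top(z_t-\hat z_t)|>\delta$, add $\pm\frac\delta4\hat M^{-1}b_i$ to $\hat z_t$, using the sign of that inner product.

Since $b_i^\top\hat M^{-1}b_i\le4$, each addition lowers $\|z_t-\hat z_t\|^2_{\hat M}$ by at least $\delta^2/2-\delta^2/4$. After at most $8/(\delta^2\theta_t)$ additions, therefore,
$$|b_i^\top(z_t-\hat z_t)|\le\delta\qquad\text{for all }i\in R\setminus Z. \tag{7}$$
Record $k_t$, the sign of the cut and these signed indices as entry $t$. Because $\theta_t\le8$, there are at most $8X$ entries. The description has length
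$$\ell=O(r^p\log^2n+\delta^{-2}X\log n). \tag{8}$$

*Comparing the patterns.* Let $\partial=\bigcup_t\partial^t$, so that $(\xi+\sigma)(\partial)\le Y+\sigma(D)$. Take $i\in R\setminus(Z\cup\partial)$. This row can leave $S$ only through a cut. At each cut for which it is still in $S$, the number $|b_i^\top z_t|$ is either below $1-\delta$ or at least $1+\delta$. By (7), it is removed at that cut exactly when $|b_i^\top\hat z_t|\ge1$. Hence $\hat\chi_i=\chi_i$.

On $Z$ we have $0\le\hat\chi_i-\chi_i\le2$, so $(\hat\chi_i-\chi_i)(\xi_i-\sigma_i)\ge-2\sigma_i$. On $\partial\setminus Z$ the same product is at least $-2(\xi_i+\sigma_i)$. With (6), this gives
$$\sum_i\hat\chi_i(\xi_i-\sigma_i)\ge\gamma X+Y-5\sigma(D). \tag{9}$$

*Collecting.* The support of $\hat\chi$ lies in $Z\cup\partial\cup\bigcup_tP_t$, so $\sigma(\mathrm{supp}\,\hat\chi)\le X+Y+\sigma(D)$. By (8) and $\gamma\log n\le1$, the last term of (4) is at most $\gamma X/4+r^p$ once $C$ is large. Thus (4) and (9) imply
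$$\gamma X+Y-5\sigma(D)\le\frac\gamma4\big(X+Y+\sigma(D)\big)+\frac\gamma4X+r^p .$$
By (5), $X=O(\gamma^{-1}\eta^{-p}r^p)$.

Finally, apply (4) to the description with the same matrices and no entries. Its pattern is the indicator of $Z$, so $\xi(Z)\le2\sigma(D)+r^p$. Since $Q\subseteq Z\cup\bigcup_tP_t$, we have $\sigma(Q\cup D)\le X+\sigma(D)$ and $\xi(Q)\le X+\xi(Z)$. ∎

## 6 Lower Bounds and Overall Guarantees

### 6.1 Lower bounds

*Proof of Theorem 2.* For item 1, let $h=\min\{d,\lfloor(r/30)^p\rfloor\}$, and multiply the first $h$ weights by $\exp(0.1h^{-1/p})$ in every round. This sequence is $p$-stable. In any $\lceil21h^{1/p}\rceil\le r$ consecutive rounds, each of these weights grows by more than $e^2$. Since $A=I_d$ forces $s_i\approx_\epsilon w_i$, each of the corresponding $s_i$ must change. The recourse is thus $\Omega(rh^{1-1/p})$, which is the stated bound.

For item 2, let $A$ consist of $4m$ copies of each standard basis vector. The adversary works in phases, each starting from $w=1$. Let $U$ be the support of the sample at the start of a phase. For $\lceil10\log\Lambda\rceil$ rounds, multiply the weights on $U$ by $e^{-0.1}$. Then restore them in the same number of rounds.

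Every diagonal entry of $M_k$ stays at least $3m$. Hence $\sigma^{(k)}(U)\le1/3$, and the sequence is $p$-stable. In the middle of the phase, $s_i\le\Lambda w_i\le1$ on $U$, so $U$ contributes at most $m<3me^{-\epsilon}$ to any diagonal entry. For each of the $d$ coordinates, a row outside $U$ must have entered the sample. ∎

### 6.2 Proof of the main theorem

*Proof of Theorem 1.* Let $J=\lceil\log_2d^{1/p}\rceil$, and use the batches of Section 5 with $\eta=\epsilon/(10(J+1))$. Then $K$ and $L$ are $\widetilde O(1)$. The *level* of round $k$ is now the largest $j\le J$ such that $2^j$ divides $k$. A batch born in a round of level $j$ *expires* $2^j$ rounds later. Each round has three parts.

1. Run Prune on every batch.
2. Discard the batches that expire.
3. Run Birth on the set of rows that no remaining batch owns.

The vector $s^{(k)}$ lists the coefficients of the matrices $a_ia_i^\top$ in the sum of the batches' contributions. It is nonnegative.

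*Size and accuracy.* After a round there is at most one batch of each level, so the support has size at most $4K(J+1)d$. The owned sets partition the rows, and each row's weight is within a factor $1+\eta$ of its weight at its owner's birth. Summing (2) over the batches gives
$$(1-(J+2)\eta)M_k\preceq M(s^{(k)})\preceq(1+(J+2)\eta)M_k .$$
Since $(J+2)\eta\le\epsilon/5$, this is an $\epsilon$-sample.

*Adaptivity.* The set $R$ and the birth weights of a batch are fixed before its coins are flipped. Lemma 5.1 therefore applies conditionally on the entire past. Its conclusion covers every continuation, including those chosen with knowledge of the coins. With probability at least $1-(r+1)n^{-9}$ it holds for all batches born in rounds $0,\dots,r$, and we assume this from now on.

*Recourse for $r<2^J$.* Say that a row is *released* if it loses its owner in part 1, and *promoted* if it loses its owner in part 2. Measure a release by the row's leverage score at the birth of the batch that releases it.

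By Lemma 5.1, the initial batch releases mass at most $Lr^p$. A batch of level $j$ releases at most $L2^{jp}$. At most $r/2^j$ such batches are born in rounds $1,\dots,r$, and none if $2^j>r$. The total released mass is therefore at most $(J+1)Lr^p$.

The initial batch does not expire in these rounds, so the first change of owner of any row is a release. A promotion moves a row to a batch of strictly higher level, so at most $J$ consecutive promotions follow a release. From the birth of the old owner to the birth of the new one, the leverage score grows by a factor of at most $1.1e^{0.2}<2$ for a release. For a promotion the factor is at most $1+\eta$, because the row is not stale. As $(1+\eta)^J\le2$, the sets $R_k$ passed to Birth satisfy
$$\sum_{k=1}^r\sigma^{(k)}(R_k)\le4(J+1)^2Lr^p .$$

These batches keep at most $16K(J+1)^2Lr^p$ rows in total. Each kept row changes $s$ once on entering and at most once on leaving. The initial batch loses at most $K\xi(Q)\le KLr^p$ kept rows. The recourse is thus $\widetilde O(r^p)$. Since $r<2d^{1/p}$, it is also $\widetilde O(rd^{1-1/p})$.

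*Recourse for $r\ge2^J$.* At each multiple of $2^J$, all batches expire and the algorithm starts over, at $\widetilde O(d)$ changes. By the previous case, the rounds before the next multiple cause $\widetilde O(2^{Jp})=\widetilde O(d)$ changes. The total is $\widetilde O(rd/2^J)=\widetilde O(rd^{1-1/p})$, and $rd^{1-1/p}\le r^p$ in this range.

*Running time.* We may take $\epsilon$ rational. For rational inputs, the leverage scores, the matrices $b_ib_i^\top$ and the coefficients $\xi_i$ are rationals of polynomial length. Symmetric Gaussian elimination tests (2), and returns a rational violating vector $v$ if it fails. Step 3 needs only the rationals $(b_i^\top v)^2/v^\top M_kv$. By Lemma 5.2, a cut takes polynomial time and a batch makes at most $n$ cuts. Birth needs at most two draws in expectation.

*The deterministic rule.* For each set $R$ and each choice of birth weights, some accepted draw satisfies the conclusion of Lemma 5.1. Always taking the lexicographically first such draw gives a deterministic online rule, to which the same analysis applies. ∎
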